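# A Short Proof of the Convergence Bound for Multi-tier Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ma, Liu, Xu, Jia and Xie bound the expected optimality gap of multi-tier federated learning with one local step per round and data-weighted aggregation. Their setting has smooth, strongly convex losses and gradient errors of bounded second moment. We give a short, self-contained proof of this bound. The aggregation weights cancel along the hierarchy, and each round is then handled by adding the smoothness and convexity hypotheses and completing one square. The proof uses no tier-by-tier estimates, no Jensen inequality and no Polyak–Łojasiewicz inequality. It also removes the bounded-gradient assumption, the data distribution terms and the exponential dependence on the number of tiers. Separately, we show that the scheduling algorithm of the same paper, as printed, can return a schedule that is not locally optimal, and we prove local optimality after changing its return value.**

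***Index Terms*—Hierarchical federated learning, Convergence analysis, Non-IID, Inexact gradients, Time-sharing scheduling.**

## I. INTRODUCTION

Federated learning (FL) trains a shared model on data held by many workers [2]. In a large edge network, the local models can be averaged along a tree of servers, so that no server has to receive them all. The FRACTAL mechanism of Ma et al. [1] builds such a tree with $H$ tiers. Its main theorem [1, Theorem 1] bounds the expected optimality gap after $T$ rounds for smooth, strongly convex losses, when each worker takes one stochastic gradient step per round.

A proof of that theorem appears to face three difficulties:

- **Multiple Tiers:** A local model is averaged $H$ times. The proof in [1] splits the gradient error at every tier and loses a factor of two each time.
- **Non-IID Data:** Clusters have different label distributions. The proof in [1] compares their gradients through these distributions and a uniform gradient bound.
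- **Gradient Noise:** The standard analysis [3] isolates the squared error in a descent inequality and then applies the Polyak–Łojasiewicz (PL) inequality. With several workers whose errors may be dependent, Jensen's inequality is needed as well.

The first two difficulties disappear because the aggregation weights cancel exactly. For the third, we add the smoothness and convexity inequalities before estimating the error. The workers' errors enter the sum linearly, and one square finishes the estimate.

We obtain the following results:

- We prove [1, Theorem 1] at full strength, directly from its hypotheses and without appeal to any earlier lemma or convergence theorem.
- Under fewer hypotheses, the same proof replaces the error term $\sum_h 2^h\Phi(h)+2^H\Delta$ by $\Delta$, the data-weighted mean of the workers' noise bounds.
- We also treat the other theorem of [1], on local optimality of a time-sharing schedule. We give a three-node counterexample for the printed algorithm and a short proof for a corrected output.

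Section II discusses earlier work and Section III fixes the model. Section IV contains the proof of the main theorem. Section V, which is independent of it, deals with scheduling, and Section VI concludes.

## II. RELATED WORKS

### A. Hierarchical Aggregation

Averaging models after one local step amounts to a step along the averaged gradient [2]. It is also known that nested data-weighted averages collapse to a single average; Altunkapan et al. [4, Eq. (1)] record the two-tier identity. We use both facts and claim neither as new.

Wang et al. [5] analyze hierarchical training with several local steps between global aggregations. There the workers drift apart and the grouping matters. That regime lies outside both [1, Theorem 1] and this paper.

### B. Gradient Methods with Errors

The standard short proof of linear convergence combines a descent inequality with the PL inequality. It is due to Polyak [6]; see also [7]. The closest work to ours is that of Friedlander and Schmidt [3, Lemma 2.1], who allow arbitrary gradient errors at step size $1/L$. Ajalloeian and Stich [8] treat biased gradients with smaller steps, and [9] is a recent survey. Collapsing the tree and then following [3] is the simplest route to the theorem that we can assemble from earlier work. Section IV-C compares our proof with it.

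The devices we use also have precedents. Keeping a gradient error inside an inner product, to be absorbed later by a negative square, is familiar from stochastic composite optimization [10]. Writing a convergence proof as a small weighted sum of hypotheses is the viewpoint of performance estimation; see [11]. Here they are arranged so that one square handles both the optimization and the averaging over workers.

### C. Scheduling with Time Lags

The scheduling problem of [1] is a master–slave problem in the sense of Sahni [12], and is closely related to the two-machine flow shop with delays [13]. The ingredients of Lemma 1 below are classical: a critical-path formula and Jackson's sorting rule [14].

## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Federated Learning

Worker $i\in\{1,\dots,N_0\}$ holds $d_i>0$ samples and has a differentiable loss $f_i:\mathbb{R}^m\to\mathbb{R}$, where $m\ge1$. With $D=\sum_i d_i$ and $\alpha_i=d_i/D$, the global loss is

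$$F(\mathbf w)=\sum_i\alpha_i f_i(\mathbf w).\tag{1}$$

The losses in [1] are cross-entropy losses, but their form plays no role here.

### B. Multi-tier Hierarchical System

*1) Architecture:* The workers form tier $0$ of a rooted tree whose root $j_H$ lies at tier $H\ge1$. Each server $j$ has a nonempty set $\mathcal J(j)$ of children in the tier below it. Put $D_i=d_i$ for a worker and $D_j=\sum_{k\in\mathcal J(j)}D_k$ for a server. A child $k$ of $j$ has weight $\phi_k=D_k/D_j$.

*2) Local Training:* The initial model $\mathbf w_0$ is fixed. Given the global model $\mathbf w_t$, worker $i$ draws a sample $\xi_t^i$ and computes

$$\mathbf x_i=\mathbf w_t-\eta\nabla f_i(\mathbf w_t,\xi_t^i).\tag{2}$$

Its gradient error is $\mathbf e_t^i=\nabla f_i(\mathbf w_t,\xi_t^i)-\nabla f_i(\mathbf w_t)$.

*3) Aggregation and Distribution:* From the bottom up, each server computes

$$\mathbf x_j=\sum_{k\in\mathcal J(j)}\phi_k\mathbf x_k.\tag{3}$$

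The value at the root is $\mathbf w_{t+1}$, and it is sent to every worker.

## IV. CONVERGENCE ANALYSIS

We list the hypotheses (Section IV-A), prove the bound (Section IV-B), and compare the proof with earlier ones (Section IV-C).

### A. Assumptions

**Assumption 1** (Smoothness): *There is $L>0$ such that, for all $i,\mathbf u,\mathbf w$,*
$$f_i(\mathbf u)-f_i(\mathbf w)\le\langle\nabla f_i(\mathbf w),\mathbf u-\mathbf w\rangle+\tfrac L2\|\mathbf u-\mathbf w\|^2.$$

**Assumption 2** (Strong convexity): *There is $\mu\ge0$ such that, for all $i,\mathbf u,\mathbf w$,*
$$f_i(\mathbf u)-f_i(\mathbf w)\ge\langle\nabla f_i(\mathbf w),\mathbf u-\mathbf w\rangle+\tfrac\mu2\|\mathbf u-\mathbf w\|^2.$$

**Assumption 3** (Bounded noise): *$\mathbb E\|\mathbf e_t^i\|^2\le\sigma_i^2$ for all $i,t$.*

**Assumption 4** (Minimizer): *$F$ attains its minimum at a point $\mathbf w^*$.*

These are Assumptions 1, 2, 3 and 5 of [1]. Its remaining assumption, a bound $G^2$ on the squared class-wise gradients, is not needed. The errors may be biased and dependent.

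By Eq. (1), $F$ also satisfies Assumptions 1 and 2. Comparing the two assumptions gives $\mu\le L$.

### B. Analysis of the Convergence Bound

Let $\Gamma_j\ge0$ be the $\ell_1$ distance between the label distribution of the data under node $j$ and the global label distribution. The quantities in the bound of [1] are

$$\Phi(h)=\sum_{j_{H-1}\in\mathcal J(j_H)}\phi_{j_{H-1}}\cdots\sum_{j_{h-1}\in\mathcal J(j_h)}\phi_{j_{h-1}}\Gamma_{j_{h-1}},$$

$$\Delta=\sum_{j_{H-1}\in\mathcal J(j_H)}\phi_{j_{H-1}}\cdots\sum_{i\in\mathcal J(j_1)}\phi_i\sigma_i^2.$$

Thus $\Delta$ is the root value obtained by applying Eq. (3) to the numbers $\sigma_i^2$. Write $\delta_t=F(\mathbf w_t)-F(\mathbf w^*)\ge0$. When $\mu=0$, the fraction in the theorem means its limit $\eta T/2$.

**Theorem 1:** *Let Assumptions 1–4 hold and let $0<\eta\le1/L$. For every $T\ge1$, the system of Section III satisfies*

$$\mathbb E[\delta_T]\le(1-\mu\eta)^T\delta_0+\frac{1-(1-\mu\eta)^T}{2\mu}\,\Delta.\tag{4}$$

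*In particular, the bound of [1, Theorem 1] holds:*

$$\mathbb E[\delta_T]\le(1-\mu\eta)^T\delta_0+\frac{1-(1-\mu\eta)^T}{2\mu}\Big(\sum_{h=1}^H2^h\Phi(h)+2^H\Delta\Big).\tag{5}$$

*Proof:* Eq. (3) says that $D_j\mathbf x_j$ is the sum of $D_k\mathbf x_k$ over the children of $j$. The root value is therefore $\sum_i\alpha_i\mathbf x_i$, whatever values the workers hold. Hence $\Delta=\sum_i\alpha_i\sigma_i^2$, and

$$\mathbf w_{t+1}=\mathbf w_t-\eta\mathbf g,\qquad\text{where }\ \mathbf g=\nabla F(\mathbf w_t)+\sum_i\alpha_i\mathbf e_t^i.\tag{6}$$

Put $\mathbf r=\mu(\mathbf w_t-\mathbf w^*)$. Smoothness from $\mathbf w_t$ to $\mathbf w_{t+1}$, with $L\eta\le1$, gives

$$\delta_{t+1}-\delta_t\le\frac\eta2\Big(\|\mathbf g\|^2-2\langle\nabla F(\mathbf w_t),\mathbf g\rangle\Big).\tag{7}$$

Strong convexity from $\mathbf w_t$ to $\mathbf w^*$, multiplied by $\mu\eta$, gives

$$\mu\eta\,\delta_t\le\frac\eta2\Big(2\langle\nabla F(\mathbf w_t),\mathbf r\rangle-\|\mathbf r\|^2\Big).\tag{8}$$

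Add the two and put $\mathbf s=\mathbf g-\mathbf r$, so that $\|\mathbf g\|^2-\|\mathbf r\|^2=2\langle\mathbf g,\mathbf s\rangle-\|\mathbf s\|^2$. By Eq. (6) and $\sum_i\alpha_i=1$,

$$\delta_{t+1}-(1-\mu\eta)\delta_t\le\frac\eta2\sum_i\alpha_i\Big(2\langle\mathbf e_t^i,\mathbf s\rangle-\|\mathbf s\|^2\Big)\le\frac\eta2\sum_i\alpha_i\|\mathbf e_t^i\|^2,\tag{9}$$

where the last step is $\|\mathbf e_t^i-\mathbf s\|^2\ge0$.

Taking expectations yields $\mathbb E[\delta_{t+1}]\le(1-\mu\eta)\mathbb E[\delta_t]+\eta\Delta/2$. Since $1-\mu\eta\ge0$, we may iterate, and summing the geometric series gives Eq. (4). Eq. (5) follows because $\Phi(h)\ge0$ and $2^H\Delta\ge\Delta$. ■

### C. Comparison with Earlier Proofs

Table I compares three arguments. Each uses smoothness once and strong convexity once per round, and ends with a geometric series. The table lists what each needs beyond that.

**TABLE I: Additional steps in the three proofs.**

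| Step | Proof in [1] | Collapse, then follow [3] | This paper |
|---|---|---|---|
| Passing through the tree | $H$ nested estimates | one identity | one identity |
| Comparing cluster gradients | at every tier | none | none |
| Completing a square to isolate the error | once | once | once |
| Deriving or quoting the PL inequality | needed | needed | none |
| Jensen's inequality | at every tier | once | none |

The saving over [1] is most of the proof. The saving over the middle column is smaller, since that route is already short and combines the same hypotheses with the same weights. Two of its three auxiliary steps become unnecessary.

To see why one square suffices, put $\bar{\mathbf e}=\sum_i\alpha_i\mathbf e_t^i$. The quantity discarded in Eq. (9) is $\eta/2$ times

$$\sum_i\alpha_i\|\mathbf e_t^i-\mathbf s\|^2=\|\nabla F(\mathbf w_t)-\mathbf r\|^2+\sum_i\alpha_i\|\mathbf e_t^i-\bar{\mathbf e}\|^2.$$

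The usual route discards the first term on the right when it derives the PL inequality, and the second when it applies Jensen's inequality. Our proof never separates them.

**Remark 1:** The derivation in [1] does not quite match its statement. Its Eq. (14) produces $\Gamma^2G^2$, whereas the theorem has $\Gamma$, and its Eq. (18) reverses the order of the powers of two. Since we use only $\Phi(h)\ge0$, Eq. (4) implies the printed statement and each of these variants.

**Remark 2:** By Eq. (6), for given samples the global models do not depend on the tree. With one local step per round, clustering can change the duration of a round but not its outcome. The terms $\Phi(h)$ in Eq. (5) are therefore slack.

**Remark 3:** Under Assumptions 1–4, $\Delta$ in Eq. (4) cannot be replaced by $c\Delta$ for any absolute constant $c<1$. Take $f_i(w)=\mu w^2/2$ with $L=\mu>0$ and $w_0=0$, and give all workers the same error $\pm\sigma$ with a fair random sign. Then $\delta_1=\mu\eta^2\sigma^2/2$, while the bound is $\eta\sigma^2/2$. The ratio tends to $1$ as $\eta\uparrow1/L$.

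## V. TIME-SHARING COMMUNICATION SCHEDULING

### A. Completion Time

An aggregator serves $N$ nodes over one channel. Node $i$ needs channel time $a_i\ge0$ to receive the model, then time $c_i\ge0$ to train off the channel, and then channel time $b_i\ge0$ to upload. A schedule orders the $2N$ transfers, and each transfer starts as early as possible.

Let $\pi$ be the distributing order and $\tau$ the uploading order. Let $A_i$ be the sum of $a_k$ over the nodes up to and including $i$ in $\pi$. Let $B_i$ be the sum of $b_k$ over $i$ and the nodes after it in $\tau$. Define

$$M(\pi,\tau)=\max\Big\{\sum_i(a_i+b_i),\ \max_i\,(A_i+c_i+B_i)\Big\}.\tag{10}$$

**Lemma 1:** *The least completion time with orders $\pi,\tau$ is $M(\pi,\tau)$, attained by performing all distributions first. For fixed $\pi$, it is minimized by sorting $\tau$ by nondecreasing $p_i=A_i+c_i$. For fixed $\tau$, it is minimized by sorting $\pi$ by nonincreasing $q_i=c_i+B_i$.*

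*Proof:* Each term in Eq. (10) is the total length of operations that cannot overlap, so $M$ is a lower bound. Conversely, run the distributions back to back from time $0$, and the uploads back to back ending at time $M$. The two blocks do not overlap, and upload $i$ starts at $M-B_i\ge A_i+c_i$. This timing is feasible, and starting each transfer as early as possible finishes no later.

Let $\tau$ be sorted and let $\tau'$ be any order, with sums $B_i'$. Given $i$, let $k$ be the earliest in $\tau'$ of the nodes from $i$ onward in $\tau$. Then $p_k\ge p_i$ and $B_k'\ge B_i$, so $M(\pi,\tau')\ge M(\pi,\tau)$. For sorted $\pi$ and arbitrary $\pi'$, let $k$ be the latest in $\pi'$ of the nodes up to $i$ in $\pi$. Then $q_k\ge q_i$ and $A_k'\ge A_i$, which proves the last claim. ■

### B. Local Optimality

A pair $(\pi,\tau)$ is *locally optimal* if changing only one of its orders cannot reduce $M$.

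The magic mirror method [1, Alg. 2] starts from a random order $\pi_0$. Iteration $n$ sorts $\tau_n$ against $\pi_{n-1}$ and then $\pi_n$ against $\tau_n$, as in Lemma 1. Its stopping test uses the values $p_i$ computed before the second sort, so it evaluates $\ell_n=M(\pi_{n-1},\tau_n)$. It stops at the first $n\ge2$ with $\ell_n\ge\ell_{n-1}$ and returns $(\pi_n,\tau_n)$.

Theorem 2 of [1] asserts local optimality, but this can fail for the returned pair. Take $a=(3,1,2)$, $b=(1,2,1)$, $c=(3,5,5)$ and $\pi_0=(1,2,3)$. Table II shows the run, in which no sort has ties.

**TABLE II: A run of the printed algorithm.**

| $n$ | $(p_1,p_2,p_3)$ | $\tau_n$ | $(q_1,q_2,q_3)$ | $\pi_n$ | $\ell_n$ |
|---|---|---|---|---|---|
| 1 | $(6,9,11)$ | $(1,2,3)$ | $(7,8,6)$ | $(2,1,3)$ | 12 |
| 2 | $(7,6,11)$ | $(2,1,3)$ | $(5,9,6)$ | $(2,3,1)$ | 12 |

The returned pair has $M(\pi_2,\tau_2)=11$, and changing only the uploading order to $(2,3,1)$ gives $10$. Returning the previous pair restores local optimality, although its completion time may be larger.

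**Theorem 2:** *For every initial order and every way of breaking ties, the iteration stops at some $n\ge2$, and $(\pi_{n-1},\tau_{n-1})$ is locally optimal.*

*Proof:* Lemma 1 gives $\ell_{n-1}\ge M(\pi_{n-1},\tau_{n-1})\ge\ell_n$ for $n\ge2$. As $M$ takes finitely many values, the iteration stops, and at that point both inequalities are equalities. The order $\pi_{n-1}$ is optimal against $\tau_{n-1}$ by construction. The order $\tau_{n-1}$ is optimal against $\pi_{n-1}$ because it attains $\ell_n=\min_\tau M(\pi_{n-1},\tau)$. ■

## VI. CONCLUSION

For smooth, strongly convex losses with bounded noise and one local step per round, the convergence theorem of [1] follows from one averaging identity, the sum of two hypotheses and one square. The resulting bound is stronger than the original and does not depend on the hierarchy. The scheduling theorem of [1] also has a short proof, once the algorithm returns the pair from its previous iteration.

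## REFERENCES

[1] Q. Ma, J. Liu, H. Xu, Q. Jia, and R. Xie, "FRACTAL: Data-aware clustering and communication optimization for decentralized federated learning," manuscript. Theorem, equation and algorithm numbers refer to this version.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017, pp. 1273–1282.

[3] M. P. Friedlander and M. Schmidt, "Hybrid deterministic-stochastic methods for data fitting," *SIAM Journal on Scientific Computing*, vol. 34, no. 3, pp. A1380–A1405, 2012.

[4] D. Altunkapan, M. Peresunchak, V. Tsigos, N. Reng, and S. Aidam, "FedSim: Topology-aware simulation of geo-distributed federated learning," arXiv:2612.37848, 2026.

[5] J. Wang, S. Wang, R.-R. Chen, and M. Ji, "Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD," in *Proc. AAAI*, 2022; arXiv:2010.12998.

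[6] B. T. Polyak, "Gradient methods for the minimisation of functionals," *USSR Computational Mathematics and Mathematical Physics*, vol. 3, no. 4, pp. 864–878, 1963.

[7] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," arXiv:1608.04636, 2016.

[8] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.

[9] A. S. Berahas, L. Cao, and K. Scheinberg, "Stochastic and noisy oracles in smooth continuous optimization," arXiv:2610.41086, 2026.

[10] G. Lan, "An optimal method for stochastic composite optimization," *Mathematical Programming*, vol. 133, pp. 365–397, 2012.

[11] D. Berg Thomsen, M. Upadhyaya, B. Goujaud, A. Dieuleveut, and A. Taylor, "Finding simple proofs for first-order optimization," arXiv:2607.08753, 2026.

[12] S. Sahni, "Scheduling master-slave multiprocessor systems," *IEEE Transactions on Computers*, vol. 45, no. 10, pp. 1195–1199, 1996.

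[13] W. Yu, H. Hoogeveen, and J. K. Lenstra, "Minimizing makespan in a two-machine flow shop with delays and unit-time operations is NP-hard," *Journal of Scheduling*, vol. 7, no. 5, pp. 333–348, 2004.

[14] J. R. Jackson, "Scheduling a production line to minimize maximum tardiness," Research Report 43, Management Science Research Project, University of California, Los Angeles, 1955.
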